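\documentclass[reqno]{amsart}
\usepackage{amsfonts,amssymb,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\P}{{\mathbf P}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ps}{\pi_\star}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\lmax}{\lambda_{\max}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\title[The sharp threshold for estimating the spectral gap]
{The Sharp Threshold for Estimating the Spectral Gap\\
of a Reversible Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\gamma$ be the spectral gap of a reversible Markov chain on $n$ states,
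and let $\ps$ be its smallest stationary probability. Levin and Peres proved
that a path of length $\mathcal L/(\ps\gamma\ep^2)$ determines $\gamma$ to
relative error $\ep$ with probability $1-\delta$, where $\mathcal L$ is
polylogarithmic in the parameters. We show that one can take
$\mathcal L=(\frac12+\eta)\log n+C_\eta\log(2/\delta)$ for any $\eta>0$, and
that the constant $\frac12$ is optimal. We also find the exact constant for
every $\ep$. Over chains with $\ps\ge p$ and $\gamma\ge g$, where $np$ is
bounded away from $1$, the minimax path length is asymptotic to
$\log n/(Jpg)$ as $n\to\infty$ and $g\to0$. Here $J$ is an explicit function
of $\ep$, whose form changes at $\ep\approx0.557$.
\end{abstract}
\maketitle

\section{Introduction}

Let $\{X_s\}$ be an irreducible Markov chain on $n\ge2$ states whose
transition matrix $P$ is reversible with respect to $\pi$. As in \cite{LP},
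all our chains have no negative eigenvalues. Write $\gamma=1-\lambda_2$ for
the spectral gap and $\ps=\min_x\pi(x)$. An observer who is shown
$X_0,\dots,X_t$, but not $P$, wants an estimate $\tilde\gamma$ with
\begin{equation}\label{Eq:goal}
  \P\Bigl(\Bigl|\frac{\tilde\gamma}{\gamma}-1\Bigr|<\ep\Bigr)\ge1-\delta\,.
\end{equation}
How long must the path be?

Hsu, Kontorovich and Szepesv\'ari \cite{HKS} gave the first answer: for
constant $\ep$, a length of $1/(\ps\gamma^3)$ suffices, up to logarithms.
Levin and Peres \cite{LP} reduced this to $\mathcal L/(\ps\gamma\ep^2)$, where
$\mathcal L$ is a large constant times a product of two logarithms, roughly
$\log(n/\delta)\log(1/(\ep\ps\gamma\delta))$. The two papers were combined in
\cite{HKLPSW}, which includes a lower bound of order
$(n\log n)/\gamma+1/\ps$ for constant $\ep$. Wolfer and Kontorovich
\cite{WK1} proved a lower bound of order $n\log(1/\delta)/(\gamma\ep^2)$, and
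treated non-reversible chains in \cite{WK1,WK2}. These results locate the
required length up to logarithmic factors. We locate it up to a factor
$1+o(1)$.

Let $K_\ep=(1+\ep)/(1-\ep)$. For $K>1$ define
\[
  I(K)=K-1-\log K\,,\qquad
  J(K)=\begin{cases}
    K-K^2e^{1-K} & \text{if } K\le K_c\,,\\
    2(K-1-\log K) & \text{if } K\ge K_c\,,
  \end{cases}
\]
where $K_c\approx3.513$ is the root of $K-1=2\log K$ that exceeds $1$. Then
$I\le J\le2I$ and $I(K_\ep)\ge2\ep^2$. Both $I(K_\ep)$ and $J(K_\ep)$ are
$2\ep^2+O(\ep^3)$ as $\ep\to0$. Let $\cM(n,p,g)$ be the set of chains on $n$
states with $\ps\ge p$ and $\gamma\ge g$.

\begin{thm}\label{Thm:upper}
For each $\eta\in(0,1)$ there is a constant $C_\eta$ such that the following
holds for all $n\ge2$, $\delta\in(0,1)$ and $0<\ep\le1-\eta$, and for any
initial distribution.
\begin{enumerate}[(a)]
\item There is an estimator, using only the path and $n,\ep,\delta,\eta$,
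that satisfies \eqref{Eq:goal} whenever
\[
  t\ge\frac1{\ps\gamma}\Bigl(\frac{(1+\eta)\log n}{I(K_\ep)}
  +\frac{C_\eta\log(2/\delta)}{\ep^2}\Bigr)\,.
\]
\item There is an estimator, using also $p$ and $g$, that satisfies
\eqref{Eq:goal} for every chain in $\cM(n,p,g)$ whenever
\[
  t\ge\frac1{pg}\Bigl(\frac{(1+\eta)\log n}{J(K_\ep)}
  +\frac{C_\eta\log(2/\delta)}{\ep^2}\Bigr)\,.
\]
\end{enumerate}
\end{thm}

\begin{thm}\label{Thm:lower}
For each $\eta\in(0,1/2)$ there are $n_0$ and $g_0>0$ such that the following
holds for $n\ge n_0$, $0<g\le g_0$, $0<p\le(1-\eta)/n$ and $0<\ep\le1-\eta$.
If
\[
  t\le\frac{(1-\eta)\log n}{J(K_\ep)\,pg}\,,
\]
then for every estimator there is a stationary chain in $\cM(n,p,g)$ for
which $|\tilde\gamma/\gamma-1|\ge\ep$ with probability at least $1/2-\eta$.
\end{thm}

Thus, for fixed $\delta<1/2$, the shortest path that allows \eqref{Eq:goal}
throughout $\cM(n,p,g)$ has length
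\[
  (1+o(1))\,\frac{\log n}{J(K_\ep)\,pg}
  \qquad\text{as } n\to\infty \text{ and } g\to0\,,
\]
uniformly for $\ep$ and $np$ bounded away from $1$. By part (a), the theorem
of Levin and Peres holds with
\[
  \mathcal L=\bigl(\tfrac12+\eta\bigr)\log n+C_\eta\log(2/\delta)\,.
\]
(For $\ep>0.9$, use the estimator for accuracy $0.9$ and note that
$I(K_{0.9})>2$.) Theorem~\ref{Thm:lower} with small $\ep$ shows that no
estimator permits a constant below $\frac12$.

The constants come from single slow states. Suppose a state is left $m$ times
during a total stay of length $\ell$. The log-likelihood ratio of exit rate
$\gamma/K$ against exit rate $\gamma$ is then about
$(1-1/K)\gamma\ell-m\log K$. If the true rate is $\gamma$, the largest of $n$
such statistics is at most about $\log n$. Our main step,
Proposition~\ref{Prop:poincare}, extends this statistic from indicators of
states to a quadratic form in mean-zero functions. It shows that, for every
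chain whose gap is bounded below, the bound $(1+o(1))\log n$ holds on the
whole unit sphere. Hence a regularized empirical gap lies essentially between
$\gamma/K$ and $\gamma$, and we multiply it by nearly $1+\ep$.

The reduction to a gap that is bounded below, by doubling the step of a
skipped chain, is the idea of \cite{LP}. Regularization has been used for
spectra of sparse networks \cite{ACBL} and for estimating Poincar\'e constants
from independent samples \cite{PV}. The principle that extreme eigenvalues
are caused by a few well separated exceptional vertices comes from the study
of sparse random graphs \cite{BBK,ADK}. Other tools are credited where they
appear. For the relation of $\gamma$ and $\ps$ to the mixing time, which is
the usual reason for estimating them, see \cite{LPW}.

\section{Proof of Theorem \ref{Thm:upper}}

Write $\pi(f)=\sum_x\pi(x)f(x)$, $\|f\|^2=\sum_xf(x)^2$ and
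$Q(x,y)=\pi(x)P(x,y)$. The positive constants $C$ and $c$ may change from line
to line. In all lemmas and propositions, the chain is stationary.

Let $\theta_K=\min\{K-1,2\log K\}$. For $K>1$ and
$\log K\le\theta\le\theta_K$, put
\[
  \sigma=K-1\,,\qquad \kappa=1-Ke^{-\theta}\,,\qquad
  \Lambda=\sigma-\theta+\kappa K\,.
\]
As $\theta$ runs over its range, $\Lambda$ increases from $I(K)$ to $J(K)$.
Since $\sigma^2/(2K)\le I(K)\le\sigma^2/2$, we have
\begin{equation}\label{Eq:param}
  0\le\kappa\le\theta-\log K\le\sigma^2/2\,,\qquad
  \sigma^2/(2K)\le\Lambda\le\sigma^2\,.
\end{equation}
A path $X_0,\dots,X_T$ defines the quadratic forms
\[
  V(f)=\sum_{s<T}f(X_s)^2\,,\qquad
  \cE(f)=\sum_{s<T}f(X_s)\bigl(f(X_s)-f(X_{s+1})\bigr)\,.
\]
The following empirical Poincar\'e inequality is proved in
Section~\ref{Sec:poincare}.

\begin{prop}\label{Prop:poincare}
Fix $B\ge2$ and $\zeta\in(0,1)$. Suppose that $\gamma\ge1/B$, $K\le B$ and
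$0<L\le B\sigma^2T\ps$. Outside an event of probability at most
$ne^{-(1-\zeta)L}+Ce^{-cL}$, every $f$ with $\pi(f)=0$ satisfies
\begin{equation}\label{Eq:poincare}
  \Bigl(\frac\sigma K-\zeta\sigma^2\Bigr)\gamma V(f)+\kappa\gamma T\pi(f^2)
  \le\theta\,\cE(f)+L\|f\|^2\,.
\end{equation}
Here $C$ and $c$ depend only on $B$ and $\zeta$.
\end{prop}

Given a further parameter $M>0$, let
\[
  R(f)=\frac\theta\sigma\,\cE(f)+\Bigl(1-\frac\theta\sigma\Bigr)M\|f\|^2\,.
\]
The \emph{basic estimator} with parameters $(K,\theta,M)$ is
\[
  \hat\gamma=\inf\bigl\{\lambda\ge0:\ R-\lambda V
  \text{ is negative definite on some two-dimensional space}\bigr\}\,,
\]
with $\inf\emptyset=\infty$. It is the second smallest generalized eigenvalue
of $(R,V)$, truncated at zero.

\begin{prop}\label{Prop:basic}
Fix $B\ge2$ and $\zeta\in(0,1)$. If $\gamma\ge1/B$, $K\le B$ and
$M\le T\ps\gamma$, then
\begin{equation}\label{Eq:up}
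  \P(\hat\gamma>K^\zeta\gamma)\le Ce^{-c\sigma^2M}\,.
\end{equation}
If in addition either $\theta=\log K$ or $KM\le T\ps\gamma$, then
\begin{equation}\label{Eq:down}
  \P(\hat\gamma<K^{-1-\zeta}\gamma)
  \le ne^{-(1-\zeta)\Lambda M}+Ce^{-c\sigma^2M}\,.
\end{equation}
Here $C$ and $c$ depend only on $B$ and $\zeta$.
\end{prop}

We need a Bernstein inequality for functions of transitions. We include a
proof, which follows the perturbation method of Lezaud \cite{Le}.

\begin{lem}\label{Lem:bern}
If $|\phi(x,y)|\le b$ and $Q(\phi^2)\le v$, then for $z>0$ and an absolute
constant $c$,
\[
  \P\Bigl(\Bigl|\sum_{s<T}\phi(X_s,X_{s+1})-TQ(\phi)\Bigr|\ge z\Bigr)
  \le2\exp\Bigl(-c\gamma\min\Bigl\{\frac{z^2}{Tv},\frac zb\Bigr\}\Bigr)\,.
\]
\end{lem}

\begin{proof}
After centering, $Q(\phi)=0$ and $|\phi|\le2b$. For $|h|\le\gamma/(8b)$ let
$\Delta(x,y)=P(x,y)(e^{h\phi(x,y)}-1)$. In $\ell^2(\pi)$ we have
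$0\le\langle1,\Delta1\rangle\le h^2v$, the norms of $\Delta1$ and $\Delta^*1$
are at most $2|h|\sqrt v$, and the operator norm of $\Delta$ is at most
$4|h|b\le\gamma/2$. Split $\ell^2(\pi)$ into the constants and their
complement. The norm of $P+\Delta$ is then at most that of
\[
  \begin{pmatrix}1+h^2v&2|h|\sqrt v\\ 2|h|\sqrt v&1-\gamma/2\end{pmatrix},
\]
which is at most $1+9h^2v/\gamma$. So the moment generating function of the
sum, which equals $\langle1,(P+\Delta)^T1\rangle$, is at most
$e^{9Th^2v/\gamma}$. Apply Markov's inequality with
$|h|=\gamma\min\{z/(18Tv),1/(8b)\}$.
\end{proof}

Let $f_2$ be an eigenfunction for $\lambda_2$ with $\pi(f_2^2)=1$. Let $G(u)$
be the event that, for all $f,f'\in\{1,f_2\}$, the averages
\begin{equation}\label{Eq:avg}
  \frac1T\sum_{s<T}f(X_s)f'(X_s)\qquad\text{and}\qquad
  \frac1T\sum_{s<T}f(X_s)f'(X_{s+1})
\end{equation}
are within $u/10$ of their means.

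\begin{lem}\label{Lem:G}
Let $0<u\le1$ and $M\le T\ps\gamma$. Then $\hat\gamma\le\gamma+u$ on $G(u)$,
and $\P(G(u)^c)\le16e^{-cu^2M}$ for an absolute constant $c$.
\end{lem}

\begin{proof}
Since $f_2^2\le1/\ps$, Lemma~\ref{Lem:bern} with $b=v=1/\ps$ gives the
probability bound. On $G(u)$, every $f$ in the span of $1$ and $f_2$ satisfies
\[
  V(f)\ge(1-u/5)T\pi(f^2)\,,\qquad \cE(f)\le(\gamma+2u/5)T\pi(f^2)\,.
\]
Also $M\|f\|^2\le\gamma T\pi(f^2)$. Hence $R-(\gamma+u)V$ is negative definite
on this span.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:basic}]
For \eqref{Eq:up}, use Lemma~\ref{Lem:G} with
$u=\min\{1,(K^\zeta-1)\gamma\}\ge c\sigma$.

For \eqref{Eq:down}, apply Proposition~\ref{Prop:poincare} with $L=\Lambda M$,
as \eqref{Eq:param} permits, and with $\zeta/B^3$ in place of $\zeta$. Either
additional hypothesis gives $\kappa\gamma T\pi(f^2)\ge\kappa KM\|f\|^2$.
Dividing \eqref{Eq:poincare} by $\sigma$, we obtain
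\[
  R(f)\ge\bigl(K^{-1}-\zeta\sigma/B^3\bigr)\gamma V(f)
  \ge K^{-1-\zeta}\gamma V(f)\qquad\text{whenever }\pi(f)=0\,.
\]
Every two-dimensional space contains a nonzero such $f$, so
$\hat\gamma\ge K^{-1-\zeta}\gamma$.
\end{proof}

We now remove the lower bound on $\gamma$. A path of length $t$ contains
$T_a=\lfloor t/a\rfloor$ steps of the skipped chain $\{X_{as}\}$, whose gap is
$\gamma_a=1-(1-\gamma)^a$. Fix $\zeta\in(0,1/8]$, and call a power of two $a$
\emph{admissible} if $a=1$ or $a\gamma\le\zeta$. Since
$a\gamma(1-a\gamma/2)\le\gamma_a\le a\gamma$,
\begin{equation}\label{Eq:skip}
  T_a\gamma_a\ge(1-\zeta)t\gamma\qquad
  \text{if $a$ is admissible and } t\gamma\ge2\,.
\end{equation}
The next proposition is the doubling procedure of \cite{LP}, with a failure
probability that does not grow with the number of scales.

\begin{prop}\label{Prop:A}
There are $\omega,C,c>0$, depending only on $\zeta$, with the following
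property. Let $\cA$ be the set of admissible $a$ with $\gamma_a\ge\omega/2$,
and suppose that
\[
  \max\{1,\zeta\log n\}\le M\le(1-\zeta)t\ps\gamma\,.
\]
Then $|\cA|\le C$, and some $A$ computed from the path, $M$ and $\zeta$
satisfies $\P(A\notin\cA)\le Ce^{-cM}$.
\end{prop}

\begin{proof}
Define $K_1>1$ by $I(K_1)=4/\zeta$, and let $\omega=\zeta/(8K_1^2)$. Every
$a\in\cA$ has $\omega/2\le a\gamma\le1$, so $|\cA|\le C$. Let $\hat\gamma_a$ be
the basic estimator with parameters $(K_1,\log K_1,M)$ for the skipped chain.
Let $A$ be the least power of two $a\le t$ with $\hat\gamma_a>\omega$, or $1$ if
there is none.

The largest admissible $a$ has $\gamma_a\ge\zeta/4$. Apply \eqref{Eq:down} to
this skipped chain, using \eqref{Eq:skip} and taking $1/2$ in place of $\zeta$.
It shows that $\hat\gamma_a\ge2\omega$, except with probability
$ne^{-2M/\zeta}+Ce^{-cM}\le Ce^{-cM}$. In that case $A$ is admissible and
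$\hat\gamma_A>\omega$.

Let $G_a(u)$ be the event $G(u)$ for the skipped chain. By Lemma~\ref{Lem:G},
it remains to show that $G_a(\omega/2)$ holds for all admissible $a$, except
with probability $Ce^{-cM}$. We have
$\E(f_2(X_s)-f_2(X_{s'}))^2\le2\gamma|s-s'|$. Compare each term of an average
\eqref{Eq:avg} at scale $a$ with the $a$ terms it replaces at scale $1$. By
Cauchy--Schwarz, the two averages have expected absolute difference at most
$C\sqrt{a\gamma}+2a/t\le C\sqrt{a\gamma}$. Markov's inequality and
Lemma~\ref{Lem:G} therefore give
\[
  \P\bigl(G_1(\omega/4)\setminus G_a(\omega/2)\bigr)
  \le C\min\bigl\{\sqrt{a\gamma},\,e^{-cM}\bigr\}
  \le C(a\gamma)^{1/4}e^{-cM/2}\,.
\]
Sum this geometric series over admissible $a$, and add
$\P(G_1(\omega/4)^c)\le Ce^{-cM}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:upper}]
We take $\zeta$ small and then $C_1$ large, both depending only on $\eta$. Set
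$K=K_\ep^{1/(1+8\zeta)}$, so that $K\le2/\eta$ and $c\ep\le\sigma\le C\ep$. Let
$\theta=\log K$ in part (a) and $\theta=\theta_K$ in part (b). Then $\Lambda$ is
$I(K)$ or $J(K)$, respectively. Put
\[
  M=\frac{\log n}{(1-\zeta)\Lambda}+\frac{C_1\log(2/\delta)}{\ep^2}\,.
\]
The functions $I(e^y)/y^2$ and $J(e^y)/y^2$ extend to positive continuous
functions on $[0,\infty)$. So $I(K)/I(K_\ep)$ and $J(K)/J(K_\ep)$ tend to $1$ as
$\zeta\to0$, uniformly in $\ep\le1-\eta$. With $\zeta$ small and $C_\eta=2C_1$,
the hypothesis on $t$ thus gives
\begin{equation}\label{Eq:M}
  M\le(1-3\zeta)t\ps\gamma\ \text{ in (a)}\,,\qquad
  M\le(1-3\zeta)tpg\ \text{ in (b)}\,.
\end{equation}
We may also assume that $M\ge\max\{1/\zeta,\zeta\log n\}$ and $K^\zeta\le2$.

Discard the first $t_0=\lceil\zeta t\rceil$ steps. Since $t_0\ge1/(\ps\gamma)$,
\[
  P^{t_0}(x,y)/\pi(y)\le1+e^{-\gamma t_0}/\ps\le2\,.
\]
At the cost of doubling the failure probability, we may therefore treat the
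remaining path as stationary. Its length is at least $(1-2\zeta)t$.

Choose $A$ by Proposition~\ref{Prop:A}. Now let $\hat\gamma_a$ denote the basic
estimator with parameters $(K,\theta,M)$ for the skipped chain. By
\eqref{Eq:skip} and \eqref{Eq:M}, Proposition~\ref{Prop:basic} applies to each
$a\in\cA$, with $B=\max\{2/\eta,2/\omega\}$. Its additional hypothesis holds in
part (a), and it holds in part (b) if $\gamma\ge Kg$. We call the remaining
situation, part (b) with $\gamma<Kg$, the \emph{boundary case}. Take a union
bound over $\cA$. Outside an event of probability
$C(\delta/2)^{cC_1}\le\delta/2$, we have $A\in\cA$ and
\[
  K^{-1-\zeta}\le\hat\gamma_A/\gamma_A\le K^\zeta\,,
\]
where the lower bound is not claimed in the boundary case.

Let $h(x)=1-(1-x)^{1/A}$, so that $h(\gamma_A)=\gamma$, and set
$\check\gamma=h(\min\{\hat\gamma_A,1\})$. If $A=1$ then $h$ is the identity.
Otherwise $\gamma_A,\hat\gamma_A\le2\zeta$, and $h(x)\ge x/A$ gives
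$0\le xh'(x)/h(x)\le1/(1-2\zeta)$ on $(0,2\zeta]$. Either way,
\[
  K^{-1-4\zeta}\le\check\gamma/\gamma\le K^{2\zeta}\,,
\]
with the same proviso. In part (b), replace $\check\gamma$ by
$\max\{\check\gamma,g\}$. This preserves both bounds because $g\le\gamma$, and
it supplies the lower bound in the boundary case. Finally, let
$\tilde\gamma=(1+\ep)K^{-3\zeta}\check\gamma$. Then
\[
  1-\ep=(1+\ep)K^{-1-8\zeta}<\tilde\gamma/\gamma<1+\ep\,.\qedhere
\]
\end{proof}

\begin{rmk}
For $\ep\ge0.52$ we have $I(K_\ep)>1$, and the estimator of part (a) can
succeed before the chain has visited every state. For example, let the chain
jump to a uniform state with probability $\gamma$ and otherwise stay put. At
the path length in part (a), with $\ep,\delta,\eta$ fixed, the expected number
of unvisited states is $n^{1-(1+\eta)/I(K_\ep)+o(1)}$.
\end{rmk}

\section{Proof of Proposition \ref{Prop:poincare}}\label{Sec:poincare}

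We will use the following bound of Bandeira and van Handel.

\begin{thm}[{\cite[Theorem 3.1]{BvH}}]\label{Thm:BvH}
Let $G$ be an $n\times n$ matrix with independent centered Gaussian entries of
variances $v_{xy}$. For an absolute constant $C$,
\[
  (\E\|G\|)^2\le C\Bigl(\max_x\sum_yv_{xy}+\max_y\sum_xv_{xy}
  +\log n\cdot\max_{x,y}v_{xy}\Bigr)\,.
\]
\end{thm}

The hypotheses of Proposition~\ref{Prop:poincare} are in force throughout this
section. Let
\[
  Z(f)=\frac\sigma K\,\gamma V(f)+\kappa\gamma T\pi(f^2)-\theta\,\cE(f)\,.
\]
If $\pi(f)=0$, then $\E\,\cE(f)\ge\gamma T\pi(f^2)$. Since
$\sigma/K+\kappa\le\log K+\kappa\le\theta$, it follows that $\E Z(f)\le0$.

Lemma~\ref{Lem:mgf} gives the sharp tail of $Z(f)$ for a single $f$.
Lemmas~\ref{Lem:sparse} and \ref{Lem:local} show that only $nL^{O(1)}$
functions have to be examined.

\begin{lem}\label{Lem:mgf}
Let $\pi(f)=0$, $|f|\le1$ and $\rho=\pi(f^2)$. For some $C$ depending only
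on $B$,
\[
  \E\exp\Bigl(Z(f)-C\sigma^2\rho\sum_{s<T}|f(X_s)|\Bigr)\le C\,.
\]
\end{lem}

\begin{proof}
Let $k(x,y)=e^{-\theta(f(x)-f(y))^2/2}$ and
$w=e^{\theta f^2/2}(1-\kappa f^2)>0$. Then
\begin{equation}\label{Eq:schur}
  \frac1{w(x)}\sum_y\pi(y)k(x,y)w(y)
  =\frac{e^{-\theta f(x)^2}}{1-\kappa f(x)^2}\cdot
  \pi\bigl(e^{\theta f(x)f}(1-\kappa f^2)\bigr)\,.
\end{equation}
The function $z\mapsto e^{-\theta z}/(1-\kappa z)$ is convex on $[0,1]$, with
values $1$ and $1/K$ at the endpoints. So the first factor is at most
$1-(\sigma/K)f(x)^2$. For the second factor, $\pi(f)=0$ gives
$\pi(e^{\theta f(x)f})\le1+C\theta^2f(x)^2\rho$, while
$\pi(e^{\theta f(x)f}f^2)\ge(1-\theta|f(x)|)\rho$. Using $\theta\le\sigma$ and
$\kappa\le\sigma^2/2$, we find that \eqref{Eq:schur} is at most $1-U(x)$, where
\[
  U=\frac\sigma Kf^2+\kappa\rho-C\sigma^2\rho|f|\,.
\]
Since $2h(x)h(y)\le h(x)^2w(y)/w(x)+h(y)^2w(x)/w(y)$, every function $h$
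satisfies
\[
  \sum_{x,y}\pi(x)\pi(y)k(x,y)h(x)h(y)\le\pi\bigl((1-U)h^2\bigr)\,.
\]

As in Le\'on and Perron \cite{LeP}, we compare $P$ with the chain that
resamples from $\pi$ with probability $\gamma$:
\[
  \sum_{x,y}Q(x,y)h(x)h(y)\le(1-\gamma)\pi(h^2)+\gamma\pi(h)^2\,.
\]
The Gaussian kernel is positive semidefinite, so
$k(x,y)=\sum_j\phi_j(x)\phi_j(y)$ with $\sum_j\phi_j^2=1$. Apply the comparison
to each $h\phi_j$ and sum over $j$. This gives
\[
  \sum_{x,y}Q(x,y)k(x,y)h(x)h(y)\le\pi\bigl((1-\gamma U)h^2\bigr)
  \le\pi\bigl(e^{-\gamma U}h^2\bigr)\,.
\]
Thus $S(x,y)=e^{\gamma U(x)/2}P(x,y)k(x,y)e^{\gamma U(y)/2}$ is self-adjoint on
$\ell^2(\pi)$ with largest eigenvalue at most $1$. Its entries are nonnegative,
so its norm is at most $1$. Therefore
\[
  1\ge\langle1,S^T1\rangle
  =\E\exp\Bigl(\gamma\sum_{s<T}U(X_s)-\theta\,\cE(f)+b(X_T)-b(X_0)\Bigr)\,,
\]
where $b=(\gamma U-\theta f^2)/2$. As $|b|\le C$ and $\gamma\le1$, the lemma
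follows.
\end{proof}

The next lemma does not involve the chain. Its middle step is a random
restriction estimate in the spirit of Bourgain and Tzafriri \cite{BT}. Our
random set has dependent coordinates, and we handle it by Maurey's sampling
method \cite{Pi}.

\begin{lem}\label{Lem:sparse}
For $\zeta,c_1,C_1>0$ there are $L_0$ and $C$ such that the following holds for
$L\ge L_0$ and $m\le e^{2L}$. Let $a_1,\dots,a_m$ be vectors in a Euclidean
space with $\sum_i\langle a_i,u\rangle^2\le\|u\|^2$ for all $u$. Let
$\xi_1,\dots,\xi_m$ be random variables such that $\cB=\{i:|\xi_i|>\zeta\}$
satisfies
\begin{equation}\label{Eq:spread}
  \P(S\subset\cB)\le e^{-c_1L|S|}\qquad\text{for every set } S\,.
\end{equation}
Put $H=\sum_i\xi_ia_ia_i^{\mathsf T}$. There is a deterministic set
$\mathcal U$ of at most $mL^C$ unit vectors such that, with probability at
least $1-e^{-2L}$, the conditions $\max_i|\xi_i|\le C_1$ and $\lmax(H)>5\zeta$
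imply
\[
  \max_{u\in\mathcal U}\langle u,Hu\rangle\ge\lmax(H)-5\zeta\,.
\]
\end{lem}

\begin{proof}
The Gram matrix $\Gamma=(\langle a_i,a_j\rangle)$ has norm at most $1$. Put
$\alpha=L^{-8}$ and $k=\lceil6/c_1\rceil$, and join $i\ne j$ by an edge if
$|\Gamma_{ij}|>\alpha$. Let $W$ be $\Gamma$ with all entries of modulus greater
than $\alpha$ set to zero. The rows of $\Gamma-W$ have absolute sums at most
$1/\alpha$, so $\|W\|\le2L^8$. We write $\Gamma_\cB$ and $W_\cB$ for the
principal submatrices indexed by $\cB$, and $z_\cB$ for the restriction of a
vector $z$.

\emph{Step 1: $\cB$ has small components.}
The graph has degrees at most $\alpha^{-2}=L^{16}$. A connected set is
determined by a walk around one of its spanning trees, so at most $mL^{32k}$
connected sets have size at most $k$. By \eqref{Eq:spread}, except with
probability $e^{-3L}$, all components of $\cB$ have size less than $k$. Then
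$\Gamma_\cB-W_\cB$ is block diagonal with blocks of size less than $k$, so
$\|W_\cB\|\le k+1$.

Expanding a product and using \eqref{Eq:spread}, we also have for each $j$
\[
  \E\exp\Bigl(\alpha^{-2}\sum_{i\in\cB}W_{ij}^2\Bigr)
  \le\prod_i\bigl(1+2e^{-c_1L}\alpha^{-2}W_{ij}^2\bigr)\le2\,.
\]
So, except with probability $2e^{-4L}$,
\begin{equation}\label{Eq:col}
  \sum_{i\in\cB}W_{ij}^2\le6L\alpha^2\qquad\text{for all } j\,.
\end{equation}

\emph{Step 2: $\|W_\cB\|\le1/L$, outside a further event of probability
$e^{-3L}$.}
Suppose that the conclusions of Step 1 hold and $\|W_\cB\|>1/L$. Call a vector
with entries in $\{0,\pm1\}$ a sign vector. Order the entries of a unit vector
$y$ so that $|y_1|\ge|y_2|\ge\cdots$. Summation by parts writes $y$ as a
nonnegative combination of normalized sign vectors, supported within the
support of $y$, with total weight
\[
  \sum_j|y_j|\bigl(\sqrt j-\sqrt{j-1}\bigr)\le\sqrt{1+\log m}\le2\sqrt L\,.
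\]
Hence there are sign vectors $u,v$ supported in $\cB$, with supports of sizes
$r\ge r'\ge1$, such that
\[
  \langle u,Wv\rangle\ge\beta\sqrt{rr'}\,,\qquad\text{where }\beta=1/(4L^2)\,.
\]
The left side is at most $\alpha rr'$, so $r\ge L^6/4$.

Let $\ell=\lceil r/L^5\rceil$. Sample $j_1,\dots,j_\ell$ independently and
uniformly from the support of $v$, and let
$v'=(r'/\ell)\sum_{i\le\ell}v_{j_i}e_{j_i}$, where the $e_j$ are the coordinate
vectors. Then $z=Wv'$ has mean $Wv$. The mean of $\|z-Wv\|^2$ is at most
$r'^2/\ell\le L^5r'$. By \eqref{Eq:col}, the mean of $\|(z-Wv)_\cB\|^2$ is at
most $6L^{-10}r'$. Some outcome of the sampling therefore has
\[
  \|z\|\le3L^8\sqrt{r'}\,,\qquad \|z_\cB\|\le(k+2)\sqrt{r'}\,,\qquad
  \langle u,z\rangle\ge\tfrac12\beta\sqrt{rr'}\,.
\]
Let $\cC=\{i:|z_i|\ge\frac14\beta\sqrt{r'/r}\}$. The first bound gives
$|\cC|\le L^{21}r$. Coordinates outside $\cC$ contribute at most
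$\frac14\beta\sqrt{rr'}$ to $\langle u,z\rangle$, so
$\frac14\beta\sqrt{rr'}\le|\cB\cap\cC|^{1/2}\|z_\cB\|$. It follows that
$|\cB\cap\cC|\ge crL^{-4}$.

For a given $r$, the set $\cC$ is determined by $r'$ and $v'$. It thus belongs
to a deterministic family of at most $m(2m)^\ell\le\exp(10rL^{-4})$ sets. By
\eqref{Eq:spread}, a fixed set of size at most $L^{21}r$ meets $\cB$ in at
least $crL^{-4}$ points with probability at most
\[
  \bigl(CL^{25}e^{-c_1L}\bigr)^{crL^{-4}}\le\exp(-c'rL^{-3})\,.
\]
Summing over the family and over $L^6/4\le r\le m$ gives at most $e^{-3L}$.

\emph{Step 3: one component carries the top eigenvalue.}
Assume the conclusions of Steps 1 and 2, and the two conditions in the
statement. Let $\Gamma_0$ be the block diagonal part of $\Gamma_\cB$, with
blocks given by the components. Then $\Gamma_\cB-\Gamma_0$ is the part of
$W_\cB$ outside these blocks, so it has norm at most $2/L$. Both $\Gamma_\cB$
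and $\Gamma_0$ are positive semidefinite, whence
$\|\Gamma_\cB^{1/2}-\Gamma_0^{1/2}\|\le\sqrt{2/L}$.

Write $H(S)=\sum_{i\in S}\xi_ia_ia_i^{\mathsf T}$ and
$\Xi=\operatorname{diag}(\xi_i)_{i\in\cB}$. We have $\|H-H(\cB)\|\le\zeta$. The
nonzero eigenvalues of $H(\cB)$ are those of
$\Gamma_\cB^{1/2}\Xi\Gamma_\cB^{1/2}$. Likewise, the nonzero eigenvalues of
$\Gamma_0^{1/2}\Xi\Gamma_0^{1/2}$ are those of the matrices $H(S)$, as $S$
ranges over the components. These two products differ in norm by at most
$2C_1\sqrt{2/L}\le\zeta$. So for some component $S$, the matrix $H(S)$ has an
eigenvalue $\lambda\ge\lmax(H)-2\zeta>\zeta$.

A corresponding unit eigenvector satisfies $u=\sum_{i\in S}y_ia_i$, where
$y_i=\xi_i\langle a_i,u\rangle/\lambda$ and so $\|y\|\le C_1/\zeta$. Hence
\[
  \sum_{j\in\cB\setminus S}\langle a_j,u\rangle^2
  \le\|\Gamma_\cB-\Gamma_0\|^2\|y\|^2\le\zeta/C_1\,,
\]
and $\langle u,Hu\rangle\ge\lambda-2\zeta\ge\lmax(H)-4\zeta$.

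For each connected set $S$ of size less than $k$, take a $(1/L)$-net of at most
$(3L)^k$ points in the unit sphere of the span of $\{a_i\}_{i\in S}$. Let
$\mathcal U$ be the union of these nets. Since $\|H\|\le C_1$, moving $u$ to
the nearest point of $\mathcal U$ costs at most $2C_1/L\le\zeta$.
\end{proof}

Let $N_x$ be the number of $s<T$ with $X_s=x$, and let $N_{xy}$ be the number
with $(X_s,X_{s+1})=(x,y)$. Put
\[
  D(f)=\frac{Z(f)-\E Z(f)}{\sigma^2T}\,.
\]

\begin{lem}\label{Lem:local}
There is $C_0\ge1$, depending only on $B$, such that for each $\zeta'\in(0,1)$
there are $L_0$ and $C'$, depending on $B$ and $\zeta'$, with the following
property. Let $L\ge\max\{L_0,\log n\}$. Let $F$ be a deterministic quadratic
form on $\{f:\pi(f)=0\}$ with $F(f)\ge\pi(f^2)$. Then there is a deterministic
set $\cF\subset\{F=1\}$ of size at most $nL^{C'}$ such that, with probability
at least $1-e^{-L}$,
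\begin{enumerate}[(i)]
\item $|N_x-T\pi(x)|\le\frac12T\pi(x)+C_0L$ for all $x$;
\item $|D(f)|\le C_0\pi(f^2)$ for all $f$;
\item if $\max_{F=1}D>\zeta'$, then $\max_\cF D\ge\max_{F=1}D-\zeta'$.
\end{enumerate}
\end{lem}

\begin{proof}
Here $C$ and $c$ depend only on $B$. By Lemma~\ref{Lem:bern}, (i) fails with
probability at most $e^{-2L}$ if its constant is large enough. Fix such a
constant; enlarging it at the end does no harm. Since $L\le B^3T\ps$, (i)
implies $N_x\le m_x$ for deterministic integers $m_x\le CT\pi(x)$. Define
\[
  \xi_x=\frac{N_x-T\pi(x)}{\sigma T\pi(x)}\,,\qquad
  \xi_{xy}=\frac{N_{xy}-N_xP(x,y)}{\sigma T\sqrt{\pi(x)\pi(y)}}\,.
\]
Expanding $V$ and $\cE$ in terms of the counts gives
\begin{equation}\label{Eq:D}
\begin{split}
  D(f)={}&\sum_x\xi_x\,\pi(x)f(x)
  \Bigl[\Bigl(\frac\gamma K-\frac\theta\sigma\Bigr)f(x)
  +\frac\theta\sigma Pf(x)\Bigr]\\
  &+\frac\theta\sigma\sum_{x,y}\xi_{xy}\sqrt{\pi(x)\pi(y)}\,f(x)f(y)\,.
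\end{split}
\end{equation}
Fix $\tau\in(0,1/2]$. Call a pair $(x,y)$ \emph{strong} if $P(x,y)$ and
$P(y,x)$ both exceed $\tau$, and \emph{weak} otherwise.

\emph{Weak pairs.}
Let $Y$ be the matrix with entries $\xi_{xy}$ at weak pairs and zero elsewhere.
We claim that, outside an event of probability $e^{-2L}$, (i) implies
\begin{equation}\label{Eq:weak}
  \|Y\|^2\le C\Bigl(\frac1L+\frac1{\log(1/\tau)}\Bigr)\,.
\end{equation}
As in \cite{Bi}, construct the chain from independent variables $U_{x,i}$ with
laws $P(x,\cdot)$, by moving to $U_{x,i}$ after the $i$th visit to $x$. Define
a matrix $A_{x,i}$ as follows. If $y=U_{x,i}$ and $(x,y)$ is weak, it has the
single nonzero entry $1/(\sigma T\sqrt{\pi(x)\pi(y)})$ at $(x,y)$. Otherwise it
is zero. Let
\[
  Y'=\sum_x\sum_{i\le m_x}(A_{x,i}-\E A_{x,i})\,.
\]
The same sum over $i\le N_x$ equals $Y$. Given the path, the unused variables
$U_{x,i}$ keep their original laws. Thus $Y=\E[Y'\mid X_0,\dots,X_T]$ on the
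event (i).

Write $[X]_L=(\E|X|^L)^{1/L}$. By Jensen's inequality and Gaussian
symmetrization,
\[
  \bigl[\|Y\|\mathbf 1_{\text{(i)}}\bigr]_L\le\bigl[\|Y'\|\bigr]_L
  \le C\bigl[\|G\|\bigr]_L\,,\qquad
  G=\sum_x\sum_{i\le m_x}g_{x,i}A_{x,i}\,,
\]
where the $g_{x,i}$ are independent standard Gaussians. For weak pairs let
$N'_{xy}$ count the $i\le m_x$ with $U_{x,i}=y$, and for strong pairs let
$N'_{xy}=0$. Given the $U_{x,i}$, the entries of $G$ are independent Gaussians
with variances
\[
  v_{xy}=\frac{N'_{xy}}{\sigma^2T^2\pi(x)\pi(y)}
  \le\frac BL\cdot\frac{N'_{xy}}{T\max\{\pi(x),\pi(y)\}}\,.
\]
Theorem~\ref{Thm:BvH}, Gaussian concentration and $\log n\le L$ give
\[
  \bigl[\|G\|\bigr]_L^2\le C\Bigl[\max_x\sum_yv_{xy}+\max_y\sum_xv_{xy}
  +L\max_{x,y}v_{xy}\Bigr]_L\,.
\]

The row sums are at most $C/L$, since $\sum_yN'_{xy}\le m_x$. For the other
terms, note that a sum $X$ of independent indicators with mean at most $\mu$
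has $\E e^{\lambda X}\le\exp(\mu e^\lambda)$. Hence
$[X]_L\le(\mu e^\lambda+L)/\lambda$ for $\lambda>0$. The sum $\sum_xN'_{xy}$ has
mean at most $CT\pi(y)$, so $\lambda=1$ gives $[\sum_xv_{xy}]_L\le C/L$. The
variable $N'_{xy}$ has mean at most $C\tau T\max\{\pi(x),\pi(y)\}$, so
$\lambda=\log(1/\tau)$ gives $[Lv_{xy}]_L\le C/\log(1/\tau)$. Taking maxima
costs a factor of at most $n^{2/L}\le e^2$. Markov's inequality now proves
\eqref{Eq:weak}.

\emph{States and strong pairs.}
Let $e$ range over the states and the strong pairs. There are at most
$n(1+1/\tau)$ such indices. For a set $S$ of indices and any choice of signs,
$\sum_{e\in S}\pm\xi_e$ is a centered sum as in Lemma~\ref{Lem:bern}, with
\[
  \phi(x,y)=\psi(x)+\psi(x,y)-\sum_{y'}P(x,y')\psi(x,y')\,.
\]
Here $\psi$ vanishes off $S$, and on $S$ it is given by
$\psi(x)=\pm1/(\sigma T\pi(x))$ and
$\psi(x,y)=\pm1/(\sigma T\sqrt{\pi(x)\pi(y)})$. We have
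\[
  |\phi|\le\frac3{\sigma T\ps}\le\frac{3B^2}L\,,\qquad
  TQ(\phi^2)\le\frac{|S|}{\sigma^2T\ps}\le\frac{B|S|}L\,.
\]
A union bound over the signs gives, for $z>0$,
\begin{equation}\label{Eq:joint}
  \P\bigl(|\xi_e|>z\text{ for all }e\in S\bigr)
  \le2^{|S|+1}\exp\bigl(-c\min\{z,z^2\}L|S|\bigr)\,.
\end{equation}
In particular $\max_e|\xi_e|\le C$, except with probability $e^{-2L}$.

The terms of \eqref{Eq:D} with these indices add up to
$\sum_e\xi_e\ell_e(f)\ell'_e(f)$, for deterministic linear functionals
$\ell_e,\ell'_e$. Each state is the first coordinate of at most $1/\tau$ strong
pairs, and likewise the second. Also $\pi((Pf)^2)\le\pi(f^2)$. So the
functionals can be chosen with
\[
  \sum_e\bigl(\ell_e(f)^2+\ell'_e(f)^2\bigr)\le(5+2/\tau)\pi(f^2)
  \le\frac7\tau\,\pi(f^2)\,.
\]
The weak pairs contribute at most $\|Y\|\pi(f^2)$ to $|D(f)|$. Taking
$\tau=1/2$ proves (ii).

For (iii), use instead a $\tau$ so small, and an $L_0$ so large, that
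\eqref{Eq:weak} gives $\|Y\|\le\zeta'/8$. Put
$a_{e,\pm}=\sqrt{\tau/14}\,(\ell_e\pm\ell'_e)$. Then
\[
  \sum_{e,\pm}a_{e,\pm}(f)^2\le F(f)\,,\qquad
  \xi_e\ell_e\ell'_e=\frac{7\xi_e}{2\tau}\bigl(a_{e,+}^2-a_{e,-}^2\bigr)\,.
\]
Apply Lemma~\ref{Lem:sparse} in the Euclidean norm $\sqrt F$, with coefficients
$\pm7\xi_e/(2\tau)$ and with $\zeta'/8$ in place of $\zeta$. Each $\xi_e$ occurs
twice, so \eqref{Eq:spread} follows from \eqref{Eq:joint} for large $L$. The
total loss is at most $5\zeta'/8+2\|Y\|<\zeta'$. The exceptional events have
total probability at most $Ce^{-2L}\le e^{-L}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:poincare}]
All functions in this proof have mean zero under $\pi$. Let
$\zeta_1=\zeta/(12C_0B^2)$, and let $p_0\le1/2$ be a small constant depending
on $B$ and $\zeta$. Suppose first that $L$ is large and that
\begin{equation}\label{Eq:extra}
  \log n\le L\le B\sigma^2T\min\{\ps,p_0\}\,.
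\end{equation}
Define
\[
  \Psi(f)=L\|f\|^2+3\zeta_1\sigma^2T\pi(f^2)\,,\qquad
  F(f)=\frac{\Psi(f)-\E Z(f)}{3\zeta_1\sigma^2T}\ge\pi(f^2)\,.
\]
Apply Lemma~\ref{Lem:local} with $\zeta'=\zeta_1^2/C_0$, and assume that
(i)--(iii) hold.

Suppose that $Z(f)>\Psi(f)$ for some $f$. This means that
$\max_{F=1}D>3\zeta_1$. By (iii), some $f\in\cF$ has
$D(f)\ge3\zeta_1-\zeta'\ge\zeta_1$. By (ii), this $f$ has
$\pi(f^2)\ge\zeta_1/C_0$, so $D(f)\ge3\zeta_1F(f)-\zeta_1\pi(f^2)$. Equivalently,
\[
  Z(f)\ge L\|f\|^2+2\zeta_1\sigma^2T\pi(f^2)\,.
\]
This inequality is homogeneous. Rescale each $f\in\cF$ so that
$L\|f\|^2+\zeta_1\sigma^2T\rho=L$, where $\rho=\pi(f^2)$. Then $|f|\le1$ and
$\rho\le Bp_0/\zeta_1$. By (i), $\sum_{s<T}|f(X_s)|\le CT\sqrt\rho$. So if
$p_0$ is small, the correction term in Lemma~\ref{Lem:mgf} is at most
$\zeta_1\sigma^2T\rho$. The exponent in that lemma is then at least $L$. For
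each fixed $f\in\cF$, this has probability at most $Ce^{-L}$.

Hence, except with probability $nL^Ce^{-L}$, both (i) and $Z\le\Psi$ hold.
By (i), $T\pi(f^2)\le2V(f)+2C_0L\|f\|^2$. Our choice of $\zeta_1$ gives
\begin{equation}\label{Eq:almost}
  Z(f)\le(1+\zeta/2)L\|f\|^2+\zeta\sigma^2\gamma V(f)
  \qquad\text{for all } f\,.
\end{equation}

Now drop the assumption \eqref{Eq:extra}. We may suppose that $L$ is large and
$(1-\zeta)L>\log n$, since otherwise the claimed probability bound is trivial.
Let $L'=(1-\zeta/2)L$ if $n\ge1/p_0$, and $L'=p_0L$ if $n<1/p_0$. Since
$\ps\le1/n$, in both cases $L'$ satisfies \eqref{Eq:extra}. Also
$(1+\zeta/2)L'\le L$, so \eqref{Eq:almost} for $L'$ implies
\eqref{Eq:poincare}. The failure probability $nL^Ce^{-L'}$ is at most
$ne^{-(1-\zeta)L}$ in the first case, and at most $e^{-p_0L/2}$ in the second.
\end{proof}

\section{Proof of Theorem \ref{Thm:lower}}

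As in the lower bound of \cite{HKS,HKLPSW}, we hide one slow state among many
ordinary ones. To get the exact constant we also tune the rate at which that
state is entered. We then use the truncated second moment method of sparse
detection (see \cite{IS}).

\begin{proof}[Proof of Theorem \ref{Thm:lower}]
Constants and error terms depend only on $\eta$. Fix a small $\zeta\le\eta/2$,
and put
\[
  K=K_\ep^{1+\zeta}\,,\quad \sigma=K-1\,,\quad
  \nu=Ke^{-\theta_K}\in[1/K,1]\,,\quad q=(1+\zeta)p\,.
\]
Let $m=n-1$, $h=1-mq\ge\eta/2$ and $a=Kgq/h$. The states are a center $0$ and
leaves $1,\dots,m$. The chain $P_0$ has
\[
  P_0(0,x)=a\,,\qquad P_0(x,0)=Kg\qquad\text{for each leaf } x\,,
\]
and otherwise stays put. For $1\le j\le m$, the chain $P_j$ is defined in the
same way, except that $P_j(0,j)=\nu a$ and $P_j(j,0)=g$. If $g_0$ is small, all
holding probabilities are at least $2/3$, so all eigenvalues are positive.

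The stationary law $\pi_0$ gives mass $h$ to the center and $q$ to each leaf.
The law $\pi_j$ is obtained by raising the mass of $j$ to $\nu Kq$ and
normalizing. The normalizing constant is at most $1+C/n$. So for large $n$,
all these chains have $\ps\ge p$.

Each chain has Dirichlet form $\sum_{x\ne0}\pi(x)P(x,0)(f(x)-f(0))^2$, so its
gap is at least $\min_{x\ne0}P(x,0)$. Thus $\gamma(P_0)\ge Kg$ and
$\gamma(P_j)\ge g$, and all the chains lie in $\cM(n,p,g)$. For $P_j$, take the
mean-zero test function equal to $0$ at the center, $1$ at $j$, and
$-\nu K/(m-1)$ at the other leaves. It gives
\[
  \gamma(P_j)\le g\Bigl(1+\frac{K\sigma}{m-1}\Bigr)\le gK_\ep^\zeta
  \le\gamma(P_0)/K_\ep
\]
for large $n$. No estimate is therefore accurate for both $P_0$ and some $P_j$.

It suffices to show that the law of the path under $P_0$ is within $o(1)$, in
total variation, of the average of its laws under $P_1,\dots,P_m$. Indeed, the
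failure probability under $P_0$ and the average failure probability under the
$P_j$ then add up to at least $1-o(1)$. Since $\pi_j$ is within $C/n$ of
$\pi_0$, we may start every chain from $\pi_0$. The likelihood ratio of $P_j$
to $P_0$ is then
\[
  R_j=\exp\sum_{s<t}\phi(X_s,X_{s+1})\,,\qquad \phi=\log(P_j/P_0)\,.
\]

Let $d(x)=\sum_yP_j(x,y)\phi(x,y)$, which vanishes unless $x\in\{0,j\}$.
Applying $u\log(u/v)-u+v\le(u-v)^2/v$ to the holding probabilities, we get
\begin{align*}
  0\le d(0)&\le a(\nu\log\nu-\nu+1)+C\sigma^2a^2\,,\\
  0\le d(j)&\le g(K-1-\log K)+C\sigma^2g^2\,.
\end{align*}
Since $\pi_j(0)\le h$ and $\pi_j(j)\le\nu Kq$,
\[
  \pi_j(d)\le gqK\bigl(1+\nu(K-2-\theta_K)\bigr)+C\sigma^2g^2q
  =gq\bigl(J(K)+C\sigma^2g\bigr)\,.
\]
The equality is checked separately for $\theta_K=K-1$ and $\theta_K=2\log K$.
If $\zeta$ and $g_0$ are small, the hypothesis on $t$ gives
\[
  t\,\pi_j(d)\le(1-\eta/2)\log n\,,\qquad t\sigma^2gq\le C\log n\,.
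\]

Under the stationary chain $P_j$, the variable $\log R_j$ has mean
$t\,\pi_j(d)$. It is the sum of a martingale and $\sum_{s<t}d(X_s)$. The
martingale has variance at most
\[
  t\sum_{x,y}\pi_j(x)P_j(x,y)\phi(x,y)^2\le Ct\sigma^2gq\,.
\]
The second sum has variance at most $2t\,\pi_j(d^2)/g\le Ct\sigma^2gq$. By
Chebyshev's inequality, $R_j>n^{1-\eta/4}$ has probability at most $C/\log n$
under $P_j$. The same holds when $P_j$ starts from $\pi_0$.

Let $\E_0$ denote expectation under $P_0$. For distinct leaves $i$ and $j$, the
sum $\sum_yP_i(x,y)P_j(x,y)/P_0(x,y)$ equals $1$ if $x$ is a leaf, and
$1+(1-\nu)^2a^2/P_0(0,0)$ if $x=0$. Hence
\[
  \E_0R_iR_j\le\exp(Ct\sigma^2a^2)\le\exp\bigl(C(\log n)/n\bigr)\,.
\]
Let $\bar R=m^{-1}\sum_jR_j\mathbf 1\{R_j\le n^{1-\eta/4}\}$. We have shown that
\[
  \E_0\bar R\ge1-C/\log n\,,\qquad
  \E_0\bar R^2\le n^{1-\eta/4}/m+\exp\bigl(C(\log n)/n\bigr)\,.
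\]
So $\E_0(\bar R-1)^2\to0$. The total variation distance in question is
\[
  \E_0\Bigl(1-\frac1m\sum_jR_j\Bigr)_+\le\E_0|1-\bar R|\to0\,.\qedhere
\]
\end{proof}

\begin{rmk}
For estimators that are given no bounds on $\ps$ and $\gamma$, our theorems
place the best coefficient of $(\log n)/(\ps\gamma)$ between $1/J(K_\ep)$ and
$1/I(K_\ep)$. The ratio of these is at most $2$ and tends to $1$ as $\ep\to0$,
but we have not determined that coefficient for fixed $\ep$.
Theorem~\ref{Thm:lower} also does not cover $p=1/n$, where $\pi$ is known to be
exactly uniform.
\end{rmk}

\end{document}
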